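# The number of extra variables needed to diagonalize generic quadratic forms

Claude

*Autonomous unpublished manuscript*

## Abstract

A tuple of quadratic forms in $n$ variables is *$d$-restricted SDC* ($d$-RSDC) if it is the restriction of a simultaneously diagonalizable tuple in $n+d$ variables. Wang and Jiang proved that $d=1$ suffices for almost every pair and that triples can require $d\ge\lfloor n/2\rfloor$. For every fixed $m\ge3$, we find the leading term of the least $d$ that suffices for almost every $m$-tuple.

For real symmetric triples, their lower bound is asymptotically optimal: at most $n/2+\sqrt{3n}+3$ extra variables suffice. For Hermitian triples, the lower bound doubles, and the exact answer is $2\lfloor n/2\rfloor$. For fixed $m\ge4$, the answer is $(m-2)n/2+O(1)$ in both settings. The same numbers give the least padding by zeros that makes every $m$-tuple a limit of simultaneously diagonalizable tuples. The upper bound for real triples is an existence result, proved by a parity count on a Grassmannian and the residue theorem on a plane curve.

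## 1 Introduction

This paper asks how many variables must be added to $m$ quadratic forms before one change of basis diagonalizes all of them.

Let $\mathbb F\in\{\mathbb R,\mathbb C\}$, and let $\mathbb S^n_{\mathbb F}$ be the space of real symmetric or Hermitian $n\times n$ matrices, respectively. A tuple $\mathbf A=(A_1,\dots,A_m)$ in $\mathbb S^n_{\mathbb F}$ is *simultaneously diagonalizable via congruence* (SDC) if some $P\in GL_n(\mathbb F)$ makes every $P^*A_iP$ diagonal. Wang and Jiang [22] introduced two weaker properties. A tuple is *almost SDC* (ASDC) if it is a limit of SDC tuples. It is *$d$-RSDC* if it consists of the top-left blocks of an SDC tuple in $\mathbb S^{n+d}_{\mathbb F}$. We study

$$d_{\mathbb F}(m,n):=\min\{d\ge0:\ \text{almost every $m$-tuple in }\mathbb S^n_{\mathbb F}\text{ is $d$-RSDC}\}.$$

### 1.1 Motivation

Suppose the quadratic forms in a quadratically constrained quadratic program (QCQP) are $d$-RSDC. The program then has a diagonal reformulation in $n+d$ variables, whose standard semidefinite relaxation is a second-order cone program [22]. Thus $d_{\mathbb F}(m,n)$ measures the size of this reformulation on generic data.

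In both settings, [22] shows that

$$d_{\mathbb F}(2,n)\le1\qquad\text{and}\qquad d_{\mathbb F}(3,n)\ge\lfloor n/2\rfloor .$$

Treating two forms as a pair and diagonalizing the third separately gives $d_{\mathbb F}(3,n)\le n+1$. This leaves a factor of two for triples. For every larger odd $m$, a similar gap of about $n/2$ separates pairing from the parameter count.

A dimension computation cannot close these gaps, because a real polynomial map can have a full-dimensional image and still miss an open set. We will see that the answer for triples does depend on the setting.

### 1.2 Main contributions and outline

- In Section 2, we express $d_{\mathbb F}(m,n)$ through rank-one decompositions. We also note that it is the least $d$ for which $\mathbf A\oplus0_d$ is ASDC for *every* $m$-tuple $\mathbf A$.

- In Section 3, we double the lower bound of [22] for Hermitian triples and show that no further improvement is possible (Theorem 1):
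$$d_{\mathbb C}(3,n)=2\lfloor n/2\rfloor .$$

- In Section 4, we prove our main result (Theorem 2). For real symmetric triples, the lower bound of [22] can be improved by at most a lower-order term:
$$\lfloor n/2\rfloor\le d_{\mathbb R}(3,n)\le n/2+\sqrt{3n}+3 .$$

- In Section 5, we show that the two settings agree up to an additive constant for each fixed $m\ge4$ (Theorem 3):
$$\frac{(m-2)n}2-\frac{m(m-2)}2\le d_{\mathbb F}(m,n)\le\frac{(m-2)n}2+\frac m2+4 .$$
The substance here is the upper bound for odd $m$.

- In Section 6, we state the consequence for QCQPs.

**Remark 1.** We do not determine the lower-order term of $d_{\mathbb R}(3,n)$. We also make no claim about the cost of computing the diagonalizations or about their condition numbers.

### 1.3 Related work

**Generic and typical ranks.** The number $n+d_{\mathbb R}(m,n)$ is the largest typical partially symmetric rank of a real $n\times n\times m$ tensor with symmetric slices. Building on Strassen [19], Ottaviani [17] showed that a generic triple of *complex symmetric* matrices has rank $\lfloor3n/2\rfloor$. The matrix $\mathcal S$ used below comes from these two papers.

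The generic complex rank is the *smallest* typical real rank, and the general upper bound on the largest is twice that number [3]; see also [2]. Typical real ranks with symmetric slices are known for $n\le3$ [21] and for certain formats with many slices [18]. For real symmetric triples and large $n$, we know of no earlier upper bound on the largest one better than $2n+O(1)$.

Without symmetry, bounds of $2n$ and $2n-1$ for three slices appear in [1, 20]. The upper bound in Theorem 1 is a self-adjoint version of these. Buczyński and Michałek [5] recently found the asymptotic maximal rank of real $n\times n\times n$ tensors, a regime in which the number of slices grows.

**Commuting extensions.** Lower bounds from the rank of a commutator appear in [8, 15, 19, 22]. The inertia of a commutator is known to bound the size of a normal completion; see [14, (1.2)]. Our Hermitian lower bound adapts that idea to congruence, where no definite form is prescribed.

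**Parity and curves.** Deducing a real solution from an odd complex count is classical; [9] applies this to spaces of matrices. Common isotropic subspaces of skew forms are studied in [6]. Section 4.4 adapts the idea of Chudnovsky and Chudnovsky [7] of computing products by evaluating functions on a curve.

### 1.4 Notation

For $x\in\mathbb C^m$, write $\mathbf A(x)=\sum_ix_iA_i$. Operations such as $L\mathbf AL^*$ and $\mathbf A\oplus0_d$ act on each matrix of the tuple. The number of positive eigenvalues of a Hermitian matrix $H$ is $n_+(H)$. The imaginary unit is $\mathrm i$.

## 2 Preliminaries

### 2.1 Rank-one decompositions

**Definition 1.** Let $\rho(\mathbf A)$ be the least $r$ such that
$$A_i=\sum_{b=1}^r\mu_{b,i}\,v_bv_b^*\quad\text{for all }i,\qquad\text{with }\mu_b\in\mathbb R^m,\ v_b\in\mathbb F^n .$$
Let $\underline\rho(\mathbf A)$ be the least $r$ such that $\mathbf A$ is a limit of tuples with $\rho\le r$.

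**Observation 1.** The function $\underline\rho$ is subadditive, and its sublevel sets are closed. Neither $\rho$ nor $\underline\rho$ increases under $\mathbf A\mapsto L\mathbf AL^*$, for any rectangular $L$, or under taking real linear combinations of the $A_i$.

The next lemma combines observations from [22, Section 5] with semialgebraicity.

**Lemma 1.** *For $m$-tuples in $\mathbb S^n_{\mathbb F}$ and $d\ge0$, the following are equivalent.*

1. *Almost every $\mathbf A$ is $d$-RSDC.*
2. *$\mathbf A\oplus0_d$ is ASDC for every $\mathbf A$.*
3. *$\underline\rho(\mathbf A)\le n+d$ for every $\mathbf A$.*

*Proof.* (1⇒2) If $\mathbf M$ is an SDC extension of $\mathbf A$, its congruence by $\operatorname{Diag}(I_n,\epsilon I_d)$ tends to $\mathbf A\oplus0_d$. So (2) holds on a dense set, and the ASDC property is closed.

(2⇒3) The top-left blocks of an SDC tuple of size $n+d$ have $\rho\le n+d$.

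(3⇒1) The set $\{\rho\le n+d\}$ is dense and semialgebraic, so its complement is null. Take $\mathbf A$ in this set with $A_1$ invertible. Then $A_i=LD_iL^*$, where the $D_i$ are real diagonal and $L\in\mathbb F^{n\times(n+d)}$ has rank $n$. Adding rows to make $L$ invertible gives an SDC extension. ∎

We use the result on pairs in the following form.

**Proposition 1** ([22, Section 5.1 and Appendix C]). *Every pair in $\mathbb S^n_{\mathbb F}$ has $\underline\rho\le n+1$.*

### 2.2 The Strassen matrix

For a triple of matrices of a common size, possibly rectangular, set

$$\mathcal S(\mathbf A):=\begin{pmatrix}0&A_3&-A_2\\-A_3&0&A_1\\A_2&-A_1&0\end{pmatrix}.$$

For a triple of scalars $\mu$, we have $u^\intercal\mathcal S(\mu)w=\det(\mu,u,w)$. Hence $g^\intercal\mathcal S(\mu)g=\det(g)\,\mathcal S(g^{-1}\mu)$ for $g\in GL_3$. It follows that an invertible linear recombination of $A_1,A_2,A_3$ preserves $\operatorname{rank}\mathcal S(\mathbf A)$.

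If the matrices are $n\times n$ and $A_1$ is invertible, the Schur complement of the lower-right $2n\times2n$ block is
$$K(\mathbf A):=A_3A_1^{-1}A_2-A_2A_1^{-1}A_3 .$$
Therefore
$$\operatorname{rank}\mathcal S(\mathbf A)=2n+\operatorname{rank}K(\mathbf A).\tag{1}$$
If the $A_i$ are also Hermitian, then $\mathrm i\mathcal S(\mathbf A)$ is Hermitian, and its lower-right block has $n$ eigenvalues of each sign. In that case
$$n_+(\mathrm i\mathcal S(\mathbf A))=n+n_+(\mathrm iK(\mathbf A)).\tag{2}$$

## 3 The RSDC property of Hermitian triples

**Lemma 2.** *If $\mathbf A$ is a triple in $\mathbb S^n_{\mathbb F}$ with $A_1$ invertible, then $\underline\rho(\mathbf A)\ge n+n_+(\mathrm iK(\mathbf A))$.*

*Proof.* For real $\mu$, the matrix $\mathrm i\mathcal S(\mu)\otimes vv^*$ has at most one positive eigenvalue. Since $n_+$ is subadditive, $n_+(\mathrm i\mathcal S(\mathbf A))\le\rho(\mathbf A)$ for every triple. Since $n_+$ is lower semicontinuous, the same bound holds with $\underline\rho$. Now apply (2). ∎

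For real matrices, $K(\mathbf A)$ is real and skew, so exactly half of the nonzero eigenvalues of $\mathrm iK(\mathbf A)$ are positive. Lemma 2 then recovers the bound of [22, Section 6.1]. For Hermitian matrices, all the eigenvalues can be positive.

**Example 1.** Let
$$A_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad A_2=\begin{pmatrix}0&-\mathrm i\\\mathrm i&0\end{pmatrix},\qquad A_3=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Then $A_3A_1^{-1}A_2=-\mathrm iI_2$, so $\mathrm iK(\mathbf A)=2I_2$.

**Theorem 1.** *For all $n\ge1$, $d_{\mathbb C}(3,n)=2\lfloor n/2\rfloor$.*

*Proof.* For the lower bound, apply Lemmas 1 and 2 to the direct sum of $\lfloor n/2\rfloor$ copies of Example 1. When $n$ is odd, include the $1\times1$ triple $(1,0,0)$ as a further summand.

For the upper bound, write $A_3=\sum_{b=1}^n\lambda_bu_bu_b^*$ with $u_1,\dots,u_n$ orthonormal. For large $t$, the matrix $A_1+t\sum_bu_bu_b^*$ is positive definite, so it forms an SDC pair with $A_2$. The $n$ vectors decomposing this pair, together with the $u_b$, show that $\rho(\mathbf A)\le2n$.

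When $n$ is odd, we can save one vector on a dense set of triples. Assume $A_2$ is invertible. The real polynomial $\det(A_3-\tau A_2)$ has odd degree and hence a real root $\tau$. Replacing $A_3$ by $A_3-\tau A_2$, we may assume $\lambda_n=0$. After perturbing $A_1$ and possibly changing its sign, we have $u_n^*A_1u_n>0$. Then $A_1+t\sum_{b<n}u_bu_b^*$ is positive definite for large $t$. The vector $u_n$ is no longer needed, so $\rho(\mathbf A)\le2n-1$. ∎

## 4 The RSDC property of symmetric triples

**Theorem 2.** *For all $n\ge1$,*
$$\lfloor n/2\rfloor\le d_{\mathbb R}(3,n)\le n/2+\sqrt{3n}+3 .$$
*For even $n$, the constant $3$ may be replaced by $1$.*

The proof has two steps. The first attains the generic complex rank with a decomposition that is invariant under conjugation. The second replaces the nonreal terms by real ones.

**Proposition 2.** *Let $n=2h$. Almost every triple in $\mathbb S^n_{\mathbb R}$ can be written as*
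$$A_i=\sum_{b=1}^{3h}\mu_{b,i}\,v_bv_b^\intercal,\qquad\mu_b\in\mathbb C^3,\ v_b\in\mathbb C^n,$$
*where the nonreal terms $(\mu_b,v_b)$ occur in conjugate pairs.*

**Proposition 3.** *Let $k\ge1$, $z_1,\dots,z_k\in\mathbb C^3$ and $v_1,\dots,v_k\in\mathbb C^n$. The real symmetric triple*
$$C_i=\sum_{b=1}^k2\operatorname{Re}\big(z_{b,i}\,v_bv_b^\intercal\big)$$
*satisfies $\underline\rho(\mathbf C)\le2k+2\sqrt k+1$.*

*Proof of Theorem 2.* The lower bound is from [22, Section 6.1].

Let $n$ be even, and take a decomposition from Proposition 2 with $k$ conjugate pairs. Then $2k\le3n/2$. Keep the real terms and apply Proposition 3 to the others. This gives
$$\underline\rho(\mathbf A)\le3n/2+2\sqrt k+1\le3n/2+\sqrt{3n}+1 .$$
The final bound holds on a dense set, and hence for every triple. Lemma 1 completes the even case.

For odd $n\ge3$, view the triple as the top-left blocks of a triple of size $n+1$. We get
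$$d_{\mathbb R}(3,n)\le n/2+5/2+\sqrt{3n+3}\le n/2+\sqrt{3n}+3 .$$
The case $n=1$ is trivial. ∎

Sections 4.1–4.3 prove Proposition 2. In those sections $n=2h$ and $N=3h$. Symmetric matrices may have complex entries there, and congruence uses the transpose.

### 4.1 Commuting extensions and isotropic subspaces

**Definition 2.** A triple $\mathbf M$ of complex symmetric $N\times N$ matrices is

- *nonsingular* if some $\mathbf M(x)$ is invertible;
- *commuting* if it is nonsingular and $\operatorname{rank}\mathcal S(\mathbf M)=2N$;
- *simple* if it is commuting and some $\mathbf M(x)^{-1}\mathbf M(y)$ has $N$ distinct eigenvalues.

By (1), a triple with $\mathbf M(x)$ invertible is commuting exactly when the matrices $\mathbf M(x)^{-1}M_i$ commute. We need two known facts, proved in Appendix A.

**Lemma 3.**

1. *A simple triple has the form $M_i=\sum_{b=1}^N\mu_{b,i}v_bv_b^\intercal$, where the $v_b$ form a basis of $\mathbb C^N$ and the $\mu_b$ are pairwise linearly independent. If $\mathbf M$ is real, the nonreal terms can be taken in conjugate pairs.*
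2. *Every commuting triple is a limit of simple triples.*

It therefore suffices to extend almost every real triple of size $n$ to a real simple triple of size $N$.

Let $\mathcal T$ be the Zariski-open set of complex symmetric triples $\mathbf A$ of size $n$ for which $A_1$ and $\mathcal S(\mathbf A)$ are invertible. Section 4.2 exhibits an element of $\mathcal T$. For $\mathbf A\in\mathcal T$, consider extensions
$$M_i=\begin{pmatrix}A_i&B_i\\B_i^\intercal&D_i\end{pmatrix},\qquad B_i\in\mathbb C^{n\times h},\quad D_i=D_i^\intercal\in\mathbb C^{h\times h}.$$
The Schur complement of $\mathcal S(\mathbf A)$ in $\mathcal S(\mathbf M)$ is the skew matrix
$$\Psi(\mathbf M):=\mathcal S(\mathbf D)+\Gamma,\qquad\Gamma:=\mathcal S(\mathbf B)^\intercal\mathcal S(\mathbf A)^{-1}\mathcal S(\mathbf B).$$
Since $3n=2N$, we have $\operatorname{rank}\mathcal S(\mathbf M)=2N$ exactly when $\Psi(\mathbf M)=0$.

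Split $\Gamma$ into $h\times h$ blocks $\Gamma_{ij}$, so that $\Gamma_{ji}=-\Gamma_{ij}^\intercal$. A symmetric triple $\mathbf D$ with $\mathcal S(\mathbf D)=-\Gamma$ exists exactly when
$$\Phi_{ij}:=\Gamma_{ij}+\Gamma_{ji}=0\qquad(1\le i\le j\le3),\tag{3}$$
and it is then unique.

Now set $B_1=0$ and $U=\binom{B_2}{B_3}\in\mathbb C^{4h\times h}$. The $j$th block column of $\mathcal S(\mathbf B)$ is $R_jU$ for a fixed real matrix $R_j$. Hence
$$\Phi_{ij}=U^\intercal\Omega_{ij}U,\qquad\Omega_{ij}:=R_i^\intercal\mathcal S(\mathbf A)^{-1}R_j+R_j^\intercal\mathcal S(\mathbf A)^{-1}R_i .$$
The six matrices $\Omega_{ij}$ are skew and depend only on $\mathbf A$.

Call an $h$-dimensional subspace $\mathcal U\subset\mathbb C^{4h}$ *isotropic for* $\mathbf A$ if all six forms $\Omega_{ij}$ vanish on it. A basis $U$ of such a subspace determines an extension $\mathbf M$ with $B_1=0$ and $\Psi(\mathbf M)=0$. Replacing $U$ by $UG$ changes $\mathbf M$ by the congruence $\operatorname{Diag}(I_n,G)$. We may thus call $\mathcal U$ nonsingular or simple according as $\mathbf M$ is. Both are Zariski-open conditions on isotropic pairs $(\mathbf A,\mathcal U)$.

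**Lemma 4.** *If $U$ is a basis of a simple isotropic subspace for $\mathbf A$, then the map $(\mathbf A,U)\mapsto(\Phi_{ij})_{i\le j}$, with values in six-tuples of skew matrices, has surjective differential there.*

*Proof.* First let all entries of $\mathbf M$ vary. After grouping the rows and columns belonging to $\mathbf A$ together,
$$\Psi(\mathbf M)=T^\intercal\mathcal S(\mathbf M)T,\qquad T=\begin{pmatrix}-\mathcal S(\mathbf A)^{-1}\mathcal S(\mathbf B)\\I_N\end{pmatrix}.$$
At a zero of $\Psi$, the columns of $T$ are a basis of $\ker\mathcal S(\mathbf M)$. So $d\Psi(\dot{\mathbf M})$ is the restriction of the skew form $\mathcal S(\dot{\mathbf M})$ to this kernel.

Decompose $\mathbf M$ as in Lemma 3, and let $p_1,\dots,p_N$ be the basis dual to the $v_b$. Since $\mathcal S(\mu)\mu=0$, the vectors $\mu_b\otimes p_b$ form another basis of the kernel. In this basis, the $(a,b)$ entry of the restricted form is
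$$\det(w_{ab},\mu_a,\mu_b),\qquad w_{ab}:=(p_a^\intercal\dot M_ip_b)_{i=1}^3 .$$
The vectors $w_{ab}$ with $a<b$ can be prescribed freely, and $\mu_a,\mu_b$ are independent. Thus $d\Psi$ maps onto the skew $N\times N$ matrices.

Congruence by $\left(\begin{smallmatrix}I&tG\\0&I\end{smallmatrix}\right)$ preserves the equation $\Psi=0$. Differentiating in $t$ gives an element of $\ker d\Psi$ with $\dot B_1=A_1G$, which is arbitrary. So $d\Psi$ remains surjective on $\{\dot B_1=0\}$.

Finally, compose with the surjective linear map $\Psi\mapsto(\Psi_{ij}+\Psi_{ji})_{i\le j}$. This map annihilates $\mathcal S(\mathbf D)$ and sends $\Gamma$ to $(\Phi_{ij})_{i\le j}$. ∎

### 4.2 A triple whose real isotropic subspaces are all nonsingular

A topological count of isotropic subspaces includes the singular ones, which do not yield decompositions. To separate them, we use one triple for which no *real* isotropic subspace is singular:
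$$\mathbf A^\circ=(I_n,X,Y),\qquad X=\begin{pmatrix}I_h&0\\0&-I_h\end{pmatrix},\qquad Y=\begin{pmatrix}0&I_h\\I_h&0\end{pmatrix}.$$
Here $K=YX-XY$ has inverse $\frac12\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$, so $\mathbf A^\circ\in\mathcal T$.

**Lemma 5.** *Every real isotropic subspace for $\mathbf A^\circ$ is nonsingular.*

*Proof.* **The equations.** For block columns $c=(\alpha;\beta;\gamma)$ and $\tilde c=(\tilde\alpha;\tilde\beta;\tilde\gamma)$, block elimination gives
$$\tilde c^\intercal\mathcal S(\mathbf A^\circ)^{-1}c=\tilde\tau^\intercal K^{-1}\tau+\tilde\gamma^\intercal\beta-\tilde\beta^\intercal\gamma,$$
where $\tau=\alpha+X\beta+Y\gamma$ and $\tilde\tau$ is defined in the same way.

Write $B_2=(U_1;U_2)$ and $B_3=(U_3;U_4)$ with real $h\times h$ blocks. The block columns of $\mathcal S(\mathbf B)$ are $(0;-B_3;B_2)$, $(B_3;0;0)$ and $(-B_2;0;0)$. Their values of $\tau$ are
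$$(U_2-U_3;\,U_1+U_4),\qquad(U_3;U_4),\qquad-(U_1;U_2).$$
With $[ij]:=U_i^\intercal U_j-U_j^\intercal U_i$, we obtain
$$\begin{aligned}
\Phi_{22}&=[34],&\Phi_{33}&=[12],\\
2\Phi_{23}&=[23]-[14],&2\Phi_{13}&=-[23]-[14],\\
2\Phi_{12}&=[24]-[13],&\Phi_{11}&=-[12]-[34]-[13]-[24].
\end{aligned}$$
So (3) says that every $U_i^\intercal U_j$ is symmetric.

**Reduction to $h=1$.** Let $V$ have maximal rank in the real span of $U_1,\dots,U_4$, and let $w$ be a real vector with $Vw=0$. Then $U_jw\in\operatorname{range}V$, since otherwise $V+tU_j$ would have larger rank for small $t\ne0$. Also $V^\intercal U_jw=U_j^\intercal Vw=0$, so $U_jw$ is orthogonal to $\operatorname{range}V$. As the vectors are real, $U_jw=0$ for all $j$. Since $U$ has rank $h$, this forces $w=0$. Thus $V$ is invertible.

Replace $U$ by $UV^{-1}$, so that $V=I_h$. The $U_j$ are now real symmetric and commute, so one orthogonal matrix $O$ diagonalizes them all. Congruence of the extension by $\operatorname{Diag}(O,O,O)$ fixes $\mathbf A^\circ$, and we may assume that the $U_j$ are diagonal. Then the $\Gamma_{ij}$ and the $D_i$ are diagonal too.

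**The $3\times3$ blocks.** After a permutation, $\mathbf M(x)$ is a direct sum of $h$ matrices
$$\begin{pmatrix}x_1+x_2&x_3&p\\x_3&x_1-x_2&q\\p&q&\ell\end{pmatrix}.$$
Here $\ell$ is linear in $x$, and $p,q$ are real linear forms in $x_2,x_3$. They are not both zero because $U$ has rank $h$. The determinant is
$$\ell\,(x_1^2-x_2^2-x_3^2)-x_1(p^2+q^2)+x_2(p^2-q^2)+2x_3pq .$$
If this vanished identically, its degree in $x_1$ would force $\ell=0$. The coefficient of $x_1$ would then give $p^2+q^2=0$, a contradiction. So $\det\mathbf M(x)$ is a product of nonzero polynomials. ∎

### 4.3 The parity argument

Let $\mathrm{Gr}$ be the Grassmannian of $h$-dimensional subspaces of $\mathbb C^{4h}$. Let $\mathcal E$ be the vector bundle whose fiber at $\mathcal U$ is
$$(\Lambda^2\mathcal U^\vee)^{\oplus6}\oplus(\mathbb C^{4h}/\mathcal U).$$
Its rank is $3h(h-1)+3h=3h^2=\dim\mathrm{Gr}$.

Six skew forms and a vector $s\in\mathbb C^{4h}$ define a section of $\mathcal E$. Its zeros are the common isotropic subspaces that contain $s$. The following count is proved in Appendix B.

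**Lemma 6.** *Suppose the six forms and $s$ are real, and every real zero of the section is transversal. Then the number of real zeros is odd.*

*Proof of Proposition 2.* Let $\mathcal P=\mathcal T\times\mathbb C^{4h}$, and set
$$\mathcal X=\{(\mathbf A,s,\mathcal U)\in\mathcal P\times\mathrm{Gr}:\ \mathcal U\text{ is isotropic for }\mathbf A\text{, nonsingular, and contains }s\}.$$
Let $\mathcal X'\subset\mathcal X$ be the Zariski-open subset on which $\mathcal U$ is simple.

**Step 1: $\mathcal X'$ is dense in $\mathcal X$.** Take a point of $\mathcal X$, with basis $U$, extension $\mathbf M$, and $s=Uc$. By Lemma 3, there are simple triples converging to $\mathbf M$. Apply to each one the congruence $\left(\begin{smallmatrix}I&-A_1^{-1}B_1\\0&I\end{smallmatrix}\right)$ formed from its own blocks. These congruences tend to the identity and restore $B_1=0$. We obtain simple isotropic bases $U'\to U$ for triples $\mathbf A'\to\mathbf A$, and we take $s'=U'c$.

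**Step 2: the general fiber is finite and transversal.** Regard the sections above as one section over $\mathcal P\times\mathrm{Gr}$. Its differential is surjective at every point of $\mathcal X'$: Lemma 4 handles the six skew components, and varying $s$ handles the last one. So $\mathcal X'$ is smooth of pure dimension $\dim\mathcal P$. By Step 1, $\mathcal X\setminus\mathcal X'$ has smaller dimension.

Generic finiteness and generic smoothness now give a nonempty Zariski-open set $\mathcal P_0\subset\mathcal P$ and an integer $\nu\ge0$ with the following properties. Each fiber of $\mathcal X\to\mathcal P$ over $\mathcal P_0$ consists of exactly $\nu$ points, all in $\mathcal X'$. At these points the projection has invertible differential. The last condition means that each point is a transversal zero of the corresponding section on $\mathrm{Gr}$.

**Step 3: $\nu$ is odd.** The real pairs $(\mathbf A,\mathcal U)$ with $\mathcal U$ isotropic and singular form a closed subset of $\mathcal T\times\mathrm{Gr}$. The real Grassmannian is compact, so the projection of this subset to $\mathcal T$ is closed. By Lemma 5, it misses a neighborhood of $\mathbf A^\circ$.

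Choose a real point $(\mathbf A,s)\in\mathcal P_0$ with $\mathbf A$ in this neighborhood. All real zeros of its section are nonsingular, so they are exactly the real points of its fiber in $\mathcal X$. They are transversal by Step 2, and their number is odd by Lemma 6. The other points of the fiber occur in conjugate pairs. Hence $\nu$ is odd.

**Step 4: conclusion.** Over any real point of $\mathcal P_0$, conjugation acts on a fiber of odd cardinality and so fixes a point. The fixed subspace has a real basis, which gives a real simple extension of $\mathbf A$. Almost every real $\mathbf A$ occurs in a real point of $\mathcal P_0$. Apply Lemma 3 to the extension and take top-left blocks. ∎

### 4.4 Removing the nonreal terms

Replacing each conjugate pair separately by three real terms would cost $k$ extra vectors. We instead place all the points $z_b$ on one plane curve. The cost is then the degree of that curve.

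Besides Riemann–Roch, Jacobi inversion and the residue theorem, we use one standard fact about a smooth projective real curve with a real point. Every conjugation-invariant divisor class contains a conjugation-invariant divisor [12], which can be moved off any given finite set. We call such divisors *real*.

*Proof of Proposition 3.* **The curve.** Let $\delta$ be the least even positive integer with $\delta(\delta+3)/2\ge2k+1$. By minimality, $(\delta-2)(\delta+1)\le4k$. Consequently
$$g:=\tfrac12(\delta-1)(\delta-2)\le2k\qquad\text{and}\qquad\delta\le2\sqrt k+1 .$$
The second inequality is immediate for $\delta=2$. For $\delta\ge4$ it follows from $(\delta-1)^2\le(\delta-2)(\delta+1)$.

We will show that $\underline\rho(\mathbf C)\le2k+\delta$, so we may perturb the $z_b$. Assume first that the $z_b$ and their conjugates represent $2k$ distinct points of $\mathbb P^2(\mathbb C)$. Fix a real point $p$. Vanishing at $p$ and all the $z_b$ imposes at most $2k+1$ real linear conditions. Some nonzero real ternary form of degree $\delta$ satisfies them.

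Among real forms vanishing at $p$, those defining smooth curves are dense. When the form is perturbed, it has zeros near each $z_b$, by continuity of roots on a suitable complex line. So we may assume that $p$ and the $z_b$ lie on a smooth real plane curve $\mathcal C$ of degree $\delta$ and genus $g$.

Let $Z=\sum_b(z_b+\bar z_b)$, as a divisor on $\mathcal C$. Choose a real linear form $x_0$ that is nonzero at $p$ and on $Z$, and let $H$ be its divisor. The canonical class is $K_{\mathcal C}\sim(\delta-3)H$.

**The divisors.** Put $r=2k+\delta$. We claim that there are distinct real points $q_1,\dots,q_r\in\mathcal C$ off $H$, with sum $Q$, and a real divisor $L$, such that
$$2L+H-Z-Q\sim K_{\mathcal C}\qquad\text{and}\qquad h^0(L-Z)=0.\tag{4}$$

Let $J^0$ be the identity component of the group of conjugation-invariant divisor classes of degree zero. It is a compact torus, so each of its elements can be halved. It contains every class $z+\bar z-2p$, because $\mathcal C(\mathbb C)$ is connected. It also contains $q-p$ for $q$ in a small real arc around $p$, which we choose to avoid $H$.

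For any $q_1,\dots,q_r$ in this arc, we can therefore write $Z+Q-(4k+\delta)p\sim2\xi$ with $\xi\in J^0$. Take
$$L\sim\xi+(2k+\delta/2)\,p+(\delta/2-2)\,H .$$
This gives the first condition in (4), and $\deg L=2k+g-1$.

For the second condition, note that $\deg(L-Z)=g-1$ and
$$2(L-Z)\sim K_{\mathcal C}-H-Z+Q .$$
The doubles of effective classes of degree $g-1$ form a proper closed subset of $\operatorname{Pic}^{2g-2}(\mathcal C)$, empty if $g=0$. Since $r\ge g$, the map $\mathcal C^r\to\operatorname{Pic}^{2g-2}(\mathcal C)$ sending $Q$ to $K_{\mathcal C}-H-Z+Q$ is surjective. So $h^0(L-Z)=0$ whenever $(q_1,\dots,q_r)$ avoids a certain proper Zariski-closed subset of $\mathcal C^r$. Tuples of distinct points in the arc are Zariski dense in $\mathcal C^r$. This proves the claim.

**The decomposition.** Move $L$ off $Z+Q$. By (4), some meromorphic differential $\eta$ has divisor $2L+H-Z-Q$. This divisor is real, so $\eta$ can be scaled to be defined over $\mathbb R$. It has a simple pole at each $z_b$, with residue $\alpha_b\ne0$, and at each $q_j$, with real residue $\beta_j$.

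Let $\mathcal L$ be the real vector space of rational functions $f$, defined over $\mathbb R$, with $\operatorname{div}f+L\ge0$. Riemann–Roch gives $\dim_{\mathbb R}\mathcal L\ge2k$. The evaluation map
$$\mathcal L\to\mathbb C^k,\qquad f\mapsto(f(z_1),\dots,f(z_k))$$
is injective by (4), so it is an isomorphism of real vector spaces.

Normalize coordinate vectors so that $x_0(z_b)=x_0(q_j)=1$. The rescaling of $z_b$ can be absorbed into $v_b$. For $f\in\mathcal L$ and each coordinate $x_i$, the differential $(x_i/x_0)f^2\eta$ has divisor at least $-Z-Q$. The residue theorem gives
$$\sum_{b=1}^k2\operatorname{Re}\big(\alpha_bz_{b,i}f(z_b)^2\big)=-\sum_{j=1}^r\beta_jq_{j,i}f(q_j)^2.\tag{5}$$

Fix square roots of the $\alpha_b$. For $u\in\mathbb R^n$, let $f_u\in\mathcal L$ be the function with $f_u(z_b)=\alpha_b^{-1/2}v_b^\intercal u$. It depends linearly on $u$, so $f_u(q_j)=w_j^\intercal u$ for some $w_j\in\mathbb R^n$. Substituting in (5) gives
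$$C_i=-\sum_{j=1}^r\beta_jq_{j,i}\,w_jw_j^\intercal\qquad(i=1,2,3).$$
This is a real decomposition with $2k+\delta$ terms. ∎

## 5 The RSDC property of four or more forms

**Theorem 3.** *For $\mathbb F\in\{\mathbb R,\mathbb C\}$, $m\ge4$ and $n\ge1$,*
$$\frac{(m-2)n}2-\frac{m(m-2)}2\le d_{\mathbb F}(m,n)\le\frac{(m-2)n}2+\frac m2+4 .$$

For odd $m$, the vectors that decompose one pair can also be used to add diagonal matrices to three other forms. We choose these matrices so that the three forms split into three pairs of half the size.

**Lemma 7.** *Let $\mathbf A$ be a triple in $\mathbb S^{2h}_{\mathbb F}$, and let $\mathcal V_1,\mathcal V_2,\mathcal V_3$ be pairwise complementary $h$-dimensional subspaces. Suppose $\mathcal V_j$ and $\mathcal V_k$ are $A_i$-orthogonal whenever $\{i,j,k\}=\{1,2,3\}$. Then $\underline\rho(\mathbf A)\le3h+3$.*

*Proof.* Choose $W_j\in\mathbb F^{2h\times h}$ with $\ker W_j^*=\mathcal V_j$. The form $A_i$ is block diagonal with respect to $\mathcal V_j\oplus\mathcal V_k$. Hence
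$$A_i=W_jS_{ij}W_j^*+W_kS_{ik}W_k^*\qquad\text{with }S_{ij},S_{ik}\in\mathbb S^h_{\mathbb F}.$$
Each $W_j$ occurs in only two of the three forms. Apply Proposition 1 to the three pairs $(S_{ij})_{i\ne j}$. ∎

**Lemma 8.** *Let $\Lambda=\operatorname{Diag}(I_h,-I_h)$. For a dense set of triples $\mathbf A$ in $\mathbb S^{2h}_{\mathbb F}$, the triple*
$$\mathbf A^\epsilon=(\Lambda+\epsilon A_1,\ I+\epsilon A_2,\ I+\epsilon^2A_3)$$
*has $\underline\rho\le3h+3$ for all sufficiently small $\epsilon>0$.*

*Proof.* Write $A_2=\left(\begin{smallmatrix}E&F\\F^*&E'\end{smallmatrix}\right)$. After a perturbation, $F$ is invertible. Let $F=PO^*$ be its polar decomposition, with $P\succ0$ and $O^*O=I$. After adding a small multiple of $I$ to $E$, the matrix $OE-E'O$ is also invertible.

Define
$$G_\epsilon=(A_3^\epsilon)^{-1}A_1^\epsilon(A_2^\epsilon)^{-1}=\Lambda+\epsilon(A_1-\Lambda A_2)+\mathcal O(\epsilon^2).$$
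We seek $W=\binom IZ$ with $W^*G_\epsilon W=0$. For $\epsilon\ne0$, this is equivalent to the vanishing of
$$f(\epsilon,Z):=\tfrac12W^*\Big[(G_\epsilon+G_\epsilon^*)+\epsilon^{-1}(G_\epsilon-G_\epsilon^*)\Big]W,$$
as one sees by separating self-adjoint and skew-adjoint parts. The function $f$ extends smoothly to $\epsilon=0$, where
$$f(0,Z)=(I-Z^*Z)+(Z^*F^*-FZ).$$

We have $f(0,O)=0$. The derivative there in the direction $OT$ is
$$-(T+T^*)+(T^*P-PT).$$
If it vanishes, then $T^*=-T$ and $TP+PT=0$, so $T=0$. The derivative is thus an invertible real-linear map on $\mathbb F^{h\times h}$. The implicit function theorem gives solutions $Z_\epsilon\to O$, with corresponding matrices $W_\epsilon$.

Set
$$\mathcal V_1=\ker W_\epsilon^*,\qquad\mathcal V_2=\operatorname{range}\big((A_3^\epsilon)^{-1}W_\epsilon\big),\qquad\mathcal V_3=\operatorname{range}\big((A_2^\epsilon)^{-1}W_\epsilon\big).$$
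These satisfy the three orthogonality conditions of Lemma 7 for $\mathbf A^\epsilon$. Since $A_2^\epsilon$ and $A_3^\epsilon$ are positive definite, $\mathcal V_1$ is complementary to both $\mathcal V_2$ and $\mathcal V_3$.

Finally, $\mathcal V_2$ is the kernel of $(Z_\epsilon,-I)A_3^\epsilon$, and
$$(Z_\epsilon,-I)\,A_3^\epsilon(A_2^\epsilon)^{-1}W_\epsilon=-\epsilon\,(OE-E'O)+\mathcal O(\epsilon^2).$$
This is invertible for small $\epsilon>0$, so $\mathcal V_2\cap\mathcal V_3=0$. Lemma 7 applies. ∎

*Proof of Theorem 3.* We first show that every quintuple of size $n=2h$ has $\underline\rho\le5h+4$. It suffices to treat a dense set.

By Proposition 1, we may assume that $A_4$ is invertible and that $(A_4,A_5)$ has a decomposition with $n+1$ vectors. These vectors span $\mathbb F^n$. After a congruence, they include the standard basis. We may further assume that Lemma 8 applies to $(A_1,A_2,A_3)$. The quintuple is the sum of
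$$(\epsilon^{-1}A_1^\epsilon,\ \epsilon^{-1}A_2^\epsilon,\ \epsilon^{-2}A_3^\epsilon,\ 0,\ 0)\quad\text{and}\quad(-\epsilon^{-1}\Lambda,\ -\epsilon^{-1}I,\ -\epsilon^{-2}I,\ A_4,\ A_5).$$
The first has $\underline\rho\le3h+3$. The second is decomposed by the same $2h+1$ vectors as $(A_4,A_5)$. This gives the bound $5h+4$.

Padding when $n$ is odd shows that every quintuple has $\underline\rho\le5(n+1)/2+4$. Now split an $m$-tuple into pairs, together with one quintuple if $m$ is odd. We obtain $\underline\rho\le m(n+1)/2+4$, which is the upper bound.

For the lower bound, the tuples $(\mu_ivv^*)_{i=1}^m$ form a semialgebraic set of real dimension $n+m-1$ when $\mathbb F=\mathbb R$, and $2n+m-2$ when $\mathbb F=\mathbb C$. If $\{\rho\le r\}$ is dense, then, respectively,
$$r\ge\frac{mn(n+1)}{2(n+m-1)}\qquad\text{or}\qquad r\ge\frac{mn^2}{2n+m-2}.$$
Both quantities are at least $mn/2-m(m-2)/2$. ∎

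## 6 Applications to QCQPs

**Corollary 1.** *Consider a QCQP over $\mathbb R^n$ whose quadratic parts are linear combinations of $A_1,\dots,A_m$, where $m\ge3$. Let*
$$d=\begin{cases}\lfloor n/2+\sqrt{3n}\rfloor+3&\text{if }m=3,\\\lfloor(m-2)n/2+m/2\rfloor+4&\text{if }m\ge4.\end{cases}$$
*For almost every $\mathbf A$, the program is equivalent to a diagonal QCQP in $n+d$ variables with $d$ additional linear equations. For every $\mathbf A$, this holds after an arbitrarily small perturbation of $\mathbf A$.*

*Proof.* By Theorems 2 and 3, almost every $\mathbf A$ has an SDC extension in variables $(x,w)\in\mathbb R^n\times\mathbb R^d$. Replace each $A_i$ by its extension, impose $w=0$, and pass to the diagonalizing basis. The second statement follows by density. ∎

For fixed $m$, the lower bounds in Theorems 2 and 3 show that no RSDC construction valid for almost every $\mathbf A$ can improve the leading term of $d$. It remains open whether $d_{\mathbb R}(3,n)-n/2$ is bounded.

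## Appendix A. Proof of Lemma 3

(1) Let $p_1,\dots,p_N$ be eigenvectors of $\mathbf M(x)^{-1}\mathbf M(y)$, with distinct eigenvalues $\lambda_b$. Symmetry gives $p_a^\intercal\mathbf M(x)p_b=0$ for $a\ne b$. By commutativity, each $p_b$ is an eigenvector of every $\mathbf M(x)^{-1}M_i$. Hence $p_a^\intercal M_ip_b=0$ for $a\ne b$.

Take $\mu_{b,i}=p_b^\intercal M_ip_b$, and let the $v_b$ be the dual basis. Then $x^\intercal\mu_b\ne0$ and $y^\intercal\mu_b/x^\intercal\mu_b=\lambda_b$, so the $\mu_b$ are pairwise independent.

If $\mathbf M$ is real, we can choose $x,y$ real, since the conditions on them are Zariski open. We can then choose the eigenvectors to be real or in conjugate pairs.

(2) This follows from the irreducibility of the variety of commuting symmetric pairs [4]. We give a direct proof following [13].

After recombination and complex congruence, the triple is $(I,X,Y)$ with $XY=YX$. A complex symmetric matrix is complex-orthogonally similar to a direct sum of symmetric blocks, each similar to one Jordan block [10, Chapter XI]. Adding suitable scalars to the blocks of $X$ gives a symmetric nonderogatory matrix $R$ that commutes with $X$.

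For all but finitely many $t$, the matrix $Y+tR$ is nonderogatory. It commutes with $X$, so $X=\varphi(Y+tR)$ for some polynomial $\varphi$. Fix such a small $t$, and approximate $Y+tR$ by a symmetric matrix $Y'$ with distinct eigenvalues. The triple $(I,\varphi(Y'),Y')$ is simple and can be made arbitrarily close to $(I,X,Y)$. ∎

## Appendix B. Proof of Lemma 6

The real bundle corresponding to $\mathcal E$ has rank equal to the dimension of the compact real Grassmannian. So the number of zeros of a transversal section is independent of the section modulo $2$.

The sections defined by six skew forms and a vector span every fiber of $\mathcal E$. A Zariski-general one is therefore transversal on the complex Grassmannian and has
$$c:=\int_{\mathrm{Gr}}c_{3h^2}(\mathcal E)$$
zeros. We can choose it real, and its nonreal zeros then occur in conjugate pairs. It remains to show that $c$ is odd.

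Put $r=h-1$. If $r=0$, then $c=1$, so assume $r\ge1$. The top Chern class of $\mathbb C^{4h}/\mathcal U$ is dual to the locus of subspaces containing a fixed nonzero vector. This locus is $\mathrm{Gr}(r,4r+3)$.

On this locus, $\mathcal U^\vee$ has Chern roots $0,t_1,\dots,t_r$, where the $t_a$ are the roots of the dual tautological bundle of $\mathrm{Gr}(r,4r+3)$. Thus
$$c=\int_{\mathrm{Gr}(r,4r+3)}\prod_at_a^6\prod_{a<b}(t_a+t_b)^6\ \equiv\ \int_{\mathrm{Gr}(r,4r+3)}\prod_at_a^6\prod_{a<b}(t_a-t_b)^6\pmod2.\tag{6}$$
The congruence holds because the integrands differ by twice a symmetric polynomial with integer coefficients.

For a symmetric polynomial $\varphi$ of degree $r(M-r)$, the standard integration formula on a Grassmannian (see [16]) is
$$\int_{\mathrm{Gr}(r,M)}\varphi=\frac1{r!}\,\big[t_1^{M-1}\cdots t_r^{M-1}\big]\ \varphi\prod_{a\ne b}(t_a-t_b),$$
where the brackets extract a coefficient. With $M=4r+3$, the last integral in (6) equals $\pm1/r!$ times the constant term of
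$$\prod_{a\ne b}(1-t_b/t_a)^4 .$$
By Dyson's constant term identity [11], that constant term is $(4r)!/(4!)^r$. Hence
$$c\equiv\frac{(4r)!}{r!\,(4!)^r}=\prod_{j=1}^r\binom{4j-1}3\pmod2 .$$
Each factor equals $(4j-1)(2j-1)(4j-3)/3$ and is odd. ∎
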